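\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Vector-Scalar Multiplication Using\\ Asymptotically Fewest Additions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cussen and Ullman multiply matrices without a multiplier circuit by preprocessing a vector of $n$ odd integers, each at most $k$, so that shifts and additions multiply it by any scalar. They prove that $j$ additions per element are enough once $n$ exceeds roughly $k^{1/j}\log k$. In this paper, we determine the worst-case number of additions to first order. With $b=\lceil\log_2k\rceil$, it is $(1+o(1))\,n\max\{1,\log(k/n)/\log(nb^2)\}$ as $k\to\infty$, uniformly for $1\le n<k/2$. In particular, a single $b$-bit constant takes $(\frac12+o(1))\,b/\log_2b$ additions in the worst case. We also show that for each fixed real $j>1$, the length at which $j$ additions per element become sufficient is $k^{1/(j+1)}$, up to powers of $\log k$. The programs we construct never subtract, while the lower bound holds for all straight-line programs of additions, subtractions, and free shifts.
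\end{abstract}

\section{Introduction}
\label{intro-sect}

In this paper we find how many additions it takes to replace a multiplication, when a known vector is to be multiplied by an unknown scalar and shifts are free. Let $C(n,k)$ be the worst-case number of additions for a vector of $n$ positive odd integers no larger than $k$. Let $b=\lceil\log k\rceil$; all logarithms are to the base 2. We shall prove that as $k\to\infty$, uniformly for $1\le n<k/2$,
\begin{equation}
\label{main-eq}
C(n,k)=(1+o(1))\;n\,\max\Bigl\{1,\ \frac{\log(k/n)}{\log(nb^2)}\Bigr\}.
\end{equation}
There is also an explicit version. For every real $j\ge1+1/b^2$, we have $C(n,k)\le jn$ if $n\ge16b^2k^{1/(j+1)}$, and $C(n,k)>jn$ if $n<k^{1/(j+1)}/(90jb)$.

The main idea can be described briefly. A vector of length $n$ can pay for a table of slightly fewer than $n$ precomputed multiples, and adding a table entry can set about $\log n$ bits of a number. Sorting supplies the leading $\log n$ bits almost for nothing. The trouble is that the remaining bits seldom fill a whole number of table entries, so each element wastes part of an addition. We avoid the waste by treating the low-order bits of a running sum as a circular register, which is overwritten in cyclic order. An addition that finishes the work for one element also begins the work for the next. When the elements are very long, a second idea takes over: we write them using powers of $2^s+1$ as well as powers of 2, and each addition then sets about $\log b$ more bits than the table alone would allow.

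\subsection{Motivation and Background}
\label{refs-subsect}

The product of two $n$-by-$n$ matrices is a sum of $n$ outer products, and each outer product multiplies one vector by $n$ scalars. Cussen and Ullman \cite{cu} proposed to do these multiplications with adders alone, by repeatedly sorting the vector and taking differences. Their main theorem says that for integers $j\ge2$,
$$n\ge\frac{j+1}{2}\,k^{1/j}\log k\quad\text{implies}\quad C(n,k)\le jn.$$
They give no lower bound.

Without shifts, the problem is that of finding a short addition chain through $n$ given numbers, which was studied by Yao \cite{yao}. Put $H=n\log k$. Pippenger \cite{pippenger} proved that the worst-case length is $\log k+(1+o(1))H/\log H$ when $n=k^{o(1)}$. A refinement by Sergeev \cite{sergeev}, applied to a matrix with one column, gives that expression as an upper bound for all $n$. Kochergin \cite{kochergin} sharpened the estimates for large $n$, but a constant-factor gap remained. The range that Pippenger's formula omits, where $k$ is polynomial in $n$, is the range in which a bounded number of additions replaces each multiplication. At one point of that range, $k=n^2$, the bound $(1+o(1))n$ follows from a theorem of Alon, Bukh, and Sudakov \cite{abs}: any $n$ positive integers up to $n^2$ lie in $B+B$ for a set $B$ of size $o(n)$.

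With shifts and subtraction, the problem is known to hardware designers as multiple constant multiplication. Finding the best program for a given vector is NP-hard \cite{fiege}. For one constant, $O(b/\log b)$ additions suffice \cite{diz}, and Brauer's method \cite{brauer}, recalled in Section~\ref{table-subsect}, gives $(1+o(1))b/\log b$. Lef\`evre \cite{lefevre} obtained lower bounds by an information-theoretic argument.

Figure~\ref{compare-fig} compares these bounds with (\ref{main-eq}) in the two main ranges where we improve the leading term. For instance, at $k=n^{2.1}$ the theorem of \cite{cu} gives 3 additions per element, the best earlier bound we know gives 2, and the truth is 1.1. Our constants are not tuned, and we do not claim a gain for short words such as 24-bit mantissas.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
 & $k=n^\theta$ & $n=b^\gamma$\\
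\hline\hline
Cussen and Ullman & $\lceil\theta\rceil$ & $b/((\gamma-2)\log b)$, if $\gamma>2$\\
Pippenger; Sergeev & $\theta$ & $b/((\gamma+1)\log b)$, if $\gamma>0$\\
Table lookup (Section~\ref{table-subsect}) & $\lceil\theta\rceil-1$ & $b/((\gamma+1)\log b)$\\
\hline
This paper, upper and lower bound & $\theta-1$ & $b/((\gamma+2)\log b)$\\
\hline
\end{tabular}
\caption{Additions per element, to first order, for fixed noninteger $\theta>2$ and fixed $\gamma\ge0$}
\label{compare-fig}
\end{figure}

\subsection{Assumptions About the Computation}
\label{model-subsect}

Throughout, $k\ge3$ is an integer and $b=\lceil\log k\rceil$. Every value computed is a multiple $cz$ of the scalar $c$, so we record only the coefficient $z$. A \emph{program} is a sequence of integers that begins with 0 and 1. Each later member is produced by a \emph{step}
$$x+2^iy,\qquad 0\le i<b,$$
where $x$ and $y$ are earlier members. A step is the shift-and-add operation of \cite{cu}, and it counts as one addition. A program \emph{for} a vector $V$ must contain every element of $V$.

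The program may depend on $V$ but not on $c$. As in \cite{cu}, we do not count the work of finding the program or of copying results. Also as in \cite{cu}, it is enough to treat odd elements, since factors of 2 can be restored by shifting. All members of the programs we construct lie between 0 and $2^b$, so registers of $2b$ bits suffice for a $b$-bit scalar.

\subsection{Table-Lookup Multiplication}
\label{table-subsect}

Our baseline is the classical method of \cite{brauer}. Choose an integer $w$ with $1\le w\le b$, and produce all odd numbers below $2^w$ by repeatedly adding 2. Cut an odd element $v<2^b$ into $\lceil b/w\rceil$ pieces of $w$ bits. The lowest piece is in the table. Every other nonzero piece is a shifted table entry and is added in one step. The total number of additions is at most
\begin{equation}
\label{table-eq}
(\lceil b/w\rceil-1)\,n+2^{w-1}.
\end{equation}

This bound already improves on the theorem of \cite{cu}. For an integer $j$ it gives $C(n,k)\le jn$ when $n\ge k^{1/j}$, and it gives $C(n,k)\le(j+o(1))n$ when $n/k^{1/(j+1)}\to\infty$. Thus, for integer $j$ our explicit upper bound removes only a lower-order term, while for fractional $j$ it lowers the exponent of $k$. Section~\ref{algo-sect} removes the ceiling from (\ref{table-eq}), and Section~\ref{long-sect} makes a table of size $2^w$ deliver more than $w$ bits per addition.

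\section{The Rolling-Register Algorithm}
\label{algo-sect}

The algorithm of this section uses no shifts, and it accepts any $n$ integers between 1 and $2^b$, odd or even. It has one parameter, an integer $w$ with $1\le w\le b/2$. Set
$$m=b-w,\qquad d=m-w\ge0,\qquad M=2^m.$$
The goal is to produce $w$ elements with $m$ additions, a rate of $b/w-1$ per element.

\subsection{Windows}
\label{window-subsect}

Number the low-order bit positions $0,1,\ldots,m-1$ and regard them as a cycle. For an integer $p\ge0$, the \emph{window} $W_p$ consists of the positions $p,p+1,\ldots,p+w-1$, taken modulo $m$. Let $\Delta_p$ be the set of differences $x-y$, where $x,y\in[0,M)$ are integers whose bits agree outside $W_p$.

Put $a=p\bmod m$, $w_1=\min\{w,m-a\}$, and $w_2=w-w_1$. The window has $w_1$ positions starting at $a$ and $w_2$ positions starting at 0. Therefore
\begin{equation}
\label{delta-eq}
\Delta_p=\{\,2^ax_1+x_2:\ x_1,x_2\in\mathbb Z,\ |x_1|<2^{w_1},\ |x_2|<2^{w_2}\,\}.
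\end{equation}
This set has fewer than $4\cdot2^w$ members, and all are less than $M$ in absolute value. Some are negative. To avoid subtraction, we shall always add them together with a positive multiple of $M$, and we shall start low enough to leave room for these multiples.

\subsection{Vector-Scalar Multiplication}
\label{vector-subsect}

Write each element $v<2^b$ as $qM+r$, with $0\le q<2^w$ and $0\le r<M$. Call $v$ \emph{small} if $q\le d$ and \emph{large} otherwise. For $1\le i\le w$ define
$$s_i=\lceil id/w\rceil,$$
and note that $s_1\le\cdots\le s_w=d$. The algorithm has six steps.

\begin{enumerate}

\item
\emph{Build Tables}: Produce the following numbers, which do not depend on the vector.
\begin{enumerate}
\item The powers $2,4,\ldots,2^b$. These take care of the element $2^b$, if it occurs.
\item The multiples $qM$ with $0<q<2^w$.
\item The positive multiples of $2^d$ below $\min\{(d+1)M,2^b\}$, and the numbers $2^{iw}y$ with $0\le i<\lceil d/w\rceil$ and $0<y<2^w$.
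\item The $d$ sets $M+\Delta_{(s-1)w}$ for $1\le s\le d$, and the $w$ sets $(d+1-s_i)M+\Delta_{id}$ for $1\le i\le w$. We omit this part if $d+2>2^w$, because then no element is large.
\end{enumerate}

\item
\emph{Finish Small Elements}: For a small element $v$, start from $2^d\lfloor v/2^d\rfloor$ and add the low $d$ bits in $\lceil d/w\rceil$ pieces. All nonzero summands are in table~(c).

\item
\emph{Sort}: Group the large elements by their value of $q$. Divide each group into \emph{batches} of $w$ elements, with at most one smaller batch left over. The remaining steps are applied to each batch. Let its elements be $v_i=qM+r_i$ for $1\le i\le g$, where $g\le w$.

\item
\emph{Plan the Register}: Define a stream of bits $\sigma_0,\sigma_1,\ldots$ in which each element owns $d$ consecutive places. For $(i-1)d\le p<id$, let $\sigma_p$ be the bit of $r_i$ in position $p\bmod m$. For $p\ge gd$, let $\sigma_p=0$. Define $m$-bit numbers $R_0,\ldots,R_{s_g}$ as follows. First, $R_0=0$. Then $R_s$ is obtained from $R_{s-1}$ by writing $\sigma_p$ into position $p\bmod m$, for each $p$ with $(s-1)w\le p<sw$.

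\item
\emph{Accumulate}: Produce in order the numbers
$$u_s=(q-d-1+s)M+R_s,\qquad 0\le s\le s_g.$$

\item
\emph{Branch}: For each $i$, produce $v_i$ from $u_{s_i}$.

\end{enumerate}

Steps 3 and 4 are preprocessing. Let us verify that in Steps 5 and 6, $u_0$ is already available and every other number takes one addition.

Since $q\ge d+1$, the number $u_0$ is 0 or is in table~(b). The numbers $R_s$ and $R_{s-1}$ agree outside $W_{(s-1)w}$, so
$$u_s-u_{s-1}=M+(R_s-R_{s-1})\ \in\ M+\Delta_{(s-1)w}.$$
As $s\le s_g\le d$, this difference is in table~(d).

For Step 6, note that $R_{s_i}$ results from writing exactly the places $p<s_iw$ of the stream, and that
$$id\ \le\ s_iw\ <\ id+w\ =\ (i-1)d+m.$$
Suppose $v_i$ owns place $p$. The first inequality shows that $\sigma_p$ has been written. The second shows that $\sigma_{p+m}$, the next bit destined for the same position, has not. Thus $R_{s_i}$ agrees with $r_i$ in the $d$ positions $(i-1)d,\ldots,id-1$ modulo $m$. The other $w$ positions form $W_{id}$. Hence
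$$v_i-u_{s_i}=(d+1-s_i)M+(r_i-R_{s_i})\ \in\ (d+1-s_i)M+\Delta_{id},$$
and this difference is also in table~(d).

\begin{example}
\label{decimal-ex}
The mechanism is easiest to see with decimal digits in place of bits. Take $b=5$ and $w=2$, so that $m=3$, $d=1$, and $M=1000$. Consider the batch
$$[47382,\ 47915].$$
The first element contributes its units digit, 2, to the stream, and the second contributes its tens digit, 1. Thus $R_1=012$, and $s_1=s_2=1$. Starting from $u_0=45000$, we compute
\begin{align*}
46012&=45000+(1000+012),\\
47382&=46012+(1000+370),\\
47915&=46012+(1000+903).
\end{align*}
Each of the corrections $012$, $370$, and $903$ occupies a window of two digits, and the last window wraps around. Once the tables exist, the pair costs three additions. Table lookup with two-digit pieces would use four.
\end{example}

\subsection{How Many Additions?}
\label{count-subsect}

A small element costs at most $\lceil d/w\rceil\le m/w$ additions. A batch of $g$ large elements costs
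$$s_g+g=\lceil gm/w\rceil.$$
This number equals $gm/w$ for a full batch, and it exceeds $gm/w$ by less than 1 for each of the at most $2^w$ smaller batches. Steps 2, 5, and 6 therefore use at most $nm/w+2^w$ additions.

Now consider the tables. Part (a) costs $b$ additions. Parts (b) and (c) are arithmetic progressions whose differences are powers of 2, so they cost at most one addition per entry. Together they cost at most $(1+(d+1)+d)2^w$.

If part (d) is built, then $d+2\le2^w$, and there are $m$ sets of the form $fM+\Delta_p$ with $1\le f\le d+1$. Their members lie strictly between 0 and $(d+2)M\le2^b$. The least member of such a set is
$$fM-\sum_{i\in W_p}2^i\ =\ (f-1)M+1+\sum_{0\le i<m,\ i\notin W_p}2^i,$$
which takes at most $d+1<2^w$ additions, given parts (a) and (b). By (\ref{delta-eq}), every other member is a smaller member plus 1 or plus $2^a$. Each set thus costs less than $5\cdot2^w$.

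Since $m\le b-1$ and $d\le b-2$, the whole algorithm uses at most
\begin{equation}
\label{rolling-eq}
\frac{nm}{w}+b+(5m+2d+3)2^w\ \le\ \Bigl(\frac bw-1\Bigr)n+8b\,2^w
\end{equation}
additions.

\subsection{Use in Matrix Multiplication}
\label{matrix-subsect}

Preprocessing a vector takes one sort and $O(b)$ further word operations per element; the pair $(x_1,x_2)$ of (\ref{delta-eq}) serves as the address of a table entry. In a product of $n$-by-$n$ matrices, that work is done once for each row of the second matrix, and the resulting program is run on $n$ scalars. The $n^3$ scalar multiplications are thus replaced by at most $n^2$ times the number of additions in (\ref{rolling-eq}). Different batches share only the tables, so they can run in parallel.

\section{An Improvement for Long Elements}
\label{long-sect}

When $b$ is much larger than $\log n$, the ceiling in (\ref{table-eq}) hardly matters. The limit is instead that we cannot afford a table of more than about $nb$ entries, so each addition sets about $\log(nb)$ bits. We now use shifts to raise that figure to about $\log(nb^2)$.

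\subsection{A Second Base}
\label{base-subsect}

Choose integers $t$ and $h$ with $1\le t<b$ and $0\le h\le t$. Put
$$s=t+h,\qquad I=2^h,\qquad \mu=2^s+1,\qquad X=2^{t+s(I-1)}.$$
Multiplication by $\mu$ is a single shift-and-add. A \emph{term} is a number $2^fy\mu^i$, where $f$, $y$, and $i$ are integers with $f\ge0$, $0<y<2^{t+1}$, and $0\le i<I$. We claim that for every integer $x\ge X$ there is a term $\tau$ with
\begin{equation}
\label{greedy-eq}
0\le x-\tau<2^{-s}x.
\end{equation}

To see why, write $x=2^az$, with $a$ an integer and $z$ a real number in $[2^t,2^{t+1})$. Then $a\ge s(I-1)$. Let $y=\lfloor z\rfloor$. By Bernoulli's inequality,
$$y(1+2^{-s})^I\ \ge\ y(1+2^{-t})\ \ge\ y+1\ >\ z.$$
Hence some $i$ with $0\le i<I$ satisfies
$$y(1+2^{-s})^i\le z<y(1+2^{-s})^{i+1}.$$
Take $\tau=2^ay(1+2^{-s})^i=2^{a-si}y\mu^i$. It is a term because $a\ge si$. Moreover, $\tau\le x<(1+2^{-s})\tau$, which gives (\ref{greedy-eq}).

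\begin{example}
\label{base-ex}
Let $t=h=2$, so $\mu=17$, $I=4$, and $X=16384$. For $x=20001$ we get $a=12$, $y=4$, and $i=3$. The term is $4\cdot17^3=19652$, and it leaves a remainder of 349. With $i=0$ only, the largest term not exceeding $x$ is 16384, which leaves 3617.
\end{example}

\subsection{Evaluating the Terms}
\label{horner-subsect}

First produce the odd numbers below $2^{t+1}$, using fewer than $2^t$ additions. Then treat each element $v<2^b$ as follows.

\begin{enumerate}

\item
\emph{Decompose}: Starting from $x=v$, replace $x$ by $x-\tau$ as in (\ref{greedy-eq}), for as long as $x\ge X$. There are at most $\lceil b/s\rceil$ rounds. The final remainder has at most $t+s(I-1)\le t(2I-1)$ bits. Cutting it into pieces of $t$ bits expresses it as a sum of at most $2I-1$ terms with $i=0$. Thus $v$ is a sum of at most $b/s+2I$ terms. This step is preprocessing.

\item
\emph{Evaluate}: Apply Horner's rule in $\mu$. Start an accumulator at 0. For $i=I-1,\ldots,1,0$, multiply the accumulator by $\mu$ unless it is 0, and then add $2^fy$ for each term $2^fy\mu^i$ of the sum that has this value of $i$.

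\end{enumerate}

Each $2^fy$ is a shifted table entry, so each term costs one step. There are fewer than $I$ multiplications by $\mu$. The accumulator never decreases and ends at $v<2^b$, so every shift is by fewer than $b$ positions. The number of additions for the whole vector is at most
\begin{equation}
\label{horner-eq}
\frac{nb}{t+h}+3n\,2^h+2^t.
\end{equation}

\section{Matching Bounds on Required Addition Steps}
\label{bounds-sect}

We shall now show that, to first order, no program improves on these two algorithms in the worst case. The intuition is that a program with $L$ steps chooses two operands and a relative shift at each step, for about $(L^2b)^L$ possibilities. The names given to the steps are irrelevant, which reduces the count to about $(Lb)^L$. That number must be at least the number of sets of elements, about $(k/n)^n$.

\subsection{Three Cost Functions}
\label{cost-subsect}

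Each function below is the maximum, over the stated vectors, of the least number of steps in a program of the stated kind.

\begin{itemize}

\item
$C(n,k)$ refers to vectors of $n$ positive odd integers at most $k$, and to the programs of Section~\ref{model-subsect}.

\item
$C^{\pm}(n,k)$ refers to the same vectors and to \emph{signed programs}. Here a step forms $\pm2^ix\pm2^{i'}y$, where $i$ and $i'$ are arbitrary integers, positive or not. Each element of the vector need only be $\pm2^i$ times a member of the program, for some integer $i$.

\item
$A(n,k)$ refers to vectors of $n$ positive integers at most $k$, and to programs without shifts, that is, to addition chains.

\end{itemize}
From the definitions, $C^{\pm}(n,k)\le C(n,k)\le A(n,k)$.

\subsection{Bounds on the Cost Functions}
\label{rules-subsect}

Everything will follow from four rules. The first three restate (\ref{table-eq}), (\ref{rolling-eq}), and (\ref{horner-eq}); in them $w$, $t$, and $h$ are integers.

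\medskip
\noindent{\bf Rule 1}: If $1\le w\le b$, then $C(n,k)\le(\lceil b/w\rceil-1)n+2^{w-1}$. In particular, $C(n,k)\le nb$.

\medskip
\noindent{\bf Rule 2}: If $1\le w\le b/2$, then $A(n,k)\le(b/w-1)n+8b\,2^w$.

\medskip
\noindent{\bf Rule 3}: If $1\le t<b$ and $0\le h\le t$, then $C(n,k)\le nb/(t+h)+3n\,2^h+2^t$.

\medskip
\noindent{\bf Rule 4}: Let $L\ge1$ be real. At most $(90bL)^L$ sets of positive odd integers below $2^b$ have a signed program with at most $L$ steps. Consequently, if $n\le k/2$ and $C^{\pm}(n,k)\le L$, then
\begin{equation}
\label{count-eq}
\Bigl(\frac{k}{2n}\Bigr)^n\le(90bL)^L.
\end{equation}

\begin{proof}[Proof of Rule 4]
Since shifts are unbounded, there are infinitely many signed programs of each positive length. We make the count finite by reducing modulo $Q=2^{2b}+1$. The number 2 is invertible modulo $Q$, so every member of a signed program has a residue. Since $2^{2b}\equiv-1$, the residues $\pm2^i$ with $0\le i<2b$ form a multiplicative group $G$ of order at most $4b$. Call the orbits of $G$ on the residues \emph{classes}, and fix a representative of each.

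Distinct positive odd integers $v,v'<2^b$ lie in distinct classes. For suppose $v'\equiv\pm2^iv$ with $0\le i<2b$. If $i>b$, multiply by $2^{2b-i}$ and exchange $v$ with $v'$; thus we may assume $i\le b$. Then
$$|v'\mp2^iv|\le(2^b+1)(2^b-1)<Q,$$
so $v'=\pm2^iv$ as integers. Both are positive and odd, so $v=v'$.

Consider a signed program with at most $L$ steps. Besides the classes of 0 and 1, it meets some number $\ell\le L$ of \emph{new} classes. Look at the step where a new class first appears. Neither operand has residue 0, or else the result would lie in the class of the other operand. The new class is therefore the class of $\rho+\gamma\rho'$, where $\gamma\in G$, and each of $\rho,\rho'$ is the representative of the class of 1 or of an earlier new class.

Let $N_\ell$ be the number of collections of $\ell$ new classes that can arise. For each collection, fix a program that produces it. Give the class of 1 the label 0, and label the new classes $1,\ldots,\ell$ in any of the $\ell!$ ways. For each label from 1 to $\ell$, record $\gamma$ and the labels of the two operand classes. The dependencies in this record are acyclic, so the record determines the class that bears each label. Different labeled collections thus have different records, and
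$$N_\ell\ \le\ \frac{\bigl(4b(\ell+1)^2\bigr)^\ell}{\ell!}\ \le\ \bigl(4eb(\ell+1)\bigr)^\ell.$$
The second inequality holds because $(\ell+1)^\ell/\ell!=\prod_{i=1}^\ell(1+1/i)^i\le e^\ell$.

A collection of $\ell$ new classes, together with the classes of 0 and 1, contains at most $\ell+1$ positive odd integers below $2^b$. It therefore accounts for at most $2^{\ell+1}$ sets. Since $\ell+1\le2L$ and $16e<44$, the total number of sets is at most
$$\sum_{0\le\ell\le L}2^{\ell+1}N_\ell\ \le\ 2\sum_{0\le\ell\le L}(44bL)^\ell\ \le\ 2(44bL+1)^L\ \le\ (90bL)^L.$$
Finally, if $n\le k/2$, there are $\binom{\lceil k/2\rceil}{n}\ge(k/(2n))^n$ sets of $n$ positive odd integers at most $k$. This proves (\ref{count-eq}).
\end{proof}

Our first theorem has the form of the theorem in \cite{cu}. It replaces the exponent $1/j$ by $1/(j+1)$, allows fractional $j$, and shows that the new exponent is the right one.

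\begin{theorem}
\label{threshold-th}
Let $j\ge1+1/b^2$ be a real number.
\begin{enumerate}
\item[(a)] If $n\ge16\,b^2\,k^{1/(j+1)}$, then $C(n,k)\le jn$.
\item[(b)] If $1\le n<k^{1/(j+1)}/(90jb)$, then $C(n,k)\ge C^{\pm}(n,k)>jn$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $w=\lceil(b+1)/(j+1)\rceil$, so $1\le w\le b$. Since $2^{b+1}<4k$ and $j+1\ge2$,
$$2^w\le2\,(4k)^{1/(j+1)}\le4k^{1/(j+1)}.$$
The hypothesis therefore gives $n\ge4b^22^w$.

If $w>b/2$, Rule 1 gives $C(n,k)\le n+2^{w-1}\le n+n/b^2\le jn$. Suppose instead that $w\le b/2$. From $b+1\le(j+1)w$ we get $b/w-1\le j-1/w$. Also, $8b\,2^w\le2n/b\le n/w$. By Rule 2,
$$C(n,k)\le\Bigl(j-\frac1w\Bigr)n+\frac nw=jn.$$

(b) The hypothesis implies $n\le k/2$. If $C^{\pm}(n,k)\le jn$, then (\ref{count-eq}) with $L=jn$ gives
$$k\le2n(90bjn)^j\le(90bjn)^{j+1},$$
which contradicts the hypothesis.
\end{proof}

The next theorem is the main one. Its parameter $\lambda$ tends to infinity with $k$, whatever $n$ may be, so it implies (\ref{main-eq}).

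\begin{theorem}
\label{main-th}
Let $1\le n<k/2$, and put
$$\lambda=\log(nb^2),\qquad F=n\max\Bigl\{1,\ \frac{\log(k/n)}{\lambda}\Bigr\}.$$
Then
$$\frac{\lambda}{\lambda+8}\,F\ \le\ C^{\pm}(n,k)\ \le\ C(n,k)\ \le\ \Bigl(1+O\Bigl(\frac{\log\lambda}{\lambda}\Bigr)\Bigr)F,$$
where the implied constant is absolute. If $b<\lambda^2$, the upper bound also holds for $A(n,k)$.
\end{theorem}

\begin{proof}
We begin with the lower bound. Let $L=C^{\pm}(n,k)$. Since $n<k/2$, there are $n$ distinct odd integers in $[3,k]$. No two of them differ by a factor $\pm2^i$, and none is a power of 2, so each needs a step of its own. Thus $L\ge n$. By Rule 1, $L\le nb$, so $\log(90bL)\le\lambda+7$. Taking logarithms in (\ref{count-eq}) gives
$$n\log(k/n)\ \le\ n+L(\lambda+7)\ \le\ L(\lambda+8).$$
Together with $L\ge n$, this proves the lower bound.

For the upper bound, write $\varepsilon=(\log\lambda)/\lambda$, which is positive because $\lambda\ge2$. Only finitely many pairs $(n,k)$ have $\lambda$ below any given constant, so we may assume $\lambda$ is large.

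\emph{Case 1: $b\ge\lambda^2$.} Choose
$$h=\lfloor\log(b/\lambda^2)\rfloor,\qquad t=\lfloor\log(nb/\lambda^2)\rfloor.$$
Then $0\le h\le t\le\lambda<b$ and $t+h\ge\lambda-4\log\lambda-2$. In particular, $t\ge1$. By Rule 3,
$$C(n,k)\ \le\ \frac{nb}{\lambda-4\log\lambda-2}+\frac{4nb}{\lambda^2}\ =\ (1+O(\varepsilon))\,\frac{nb}{\lambda}.$$
Moreover, $\log(k/n)\ge b-1-\lambda\ge(1-2/\lambda)b$. Hence $nb/\lambda\le(1+O(\varepsilon))F$, as required.

\emph{Case 2: $b<\lambda^2$.} Here we bound $A(n,k)$. We have $\log n=\lambda-2\log b>\lambda-4\log\lambda$. Choose $w=\lfloor\log(n/\lambda^2)\rfloor$, so that
$$\lambda-6\log\lambda-1\le w\le\lambda.$$

Suppose first that $w>b/2$. Then $\lambda/2\le\log n\le b<2\lambda$. Rule 2, applied with $\lfloor b/2\rfloor$ in place of $w$, gives
$$A(n,k)\ \le\ \Bigl(1+\frac{1}{\lfloor b/2\rfloor}\Bigr)n+\frac{8bn}{\lambda^2}\ =\ (1+O(1/\lambda))\,n,$$
and $n\le F$.

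Now suppose that $w\le b/2$. Using Rule 2, and then $b\le2(b-w)$ and $w\le\lambda$, we get
$$A(n,k)\ \le\ \frac{n(b-w)}{w}+\frac{8bn}{\lambda^2}\ \le\ \Bigl(1+\frac{16}{\lambda}\Bigr)\frac{n(b-w)}{w}\ =\ (1+O(\varepsilon))\,\frac{n(b-w)}{\lambda}.$$
Finally, $b-w\le\log(k/n)+2\log\lambda+2$. Therefore $n(b-w)/\lambda\le F+O(\varepsilon n)\le(1+O(\varepsilon))F$.
\end{proof}

Because Rule 2 needs no shifts, we can also extend the worst-case formula for addition chains to the range that Pippenger's theorem omits.

\begin{theorem}
\label{chain-th}
As $k\to\infty$, uniformly for $1\le n<k/2$,
$$A(n,k)=\log k+(1+o(1))\;n\,\max\Bigl\{1,\ \frac{\log(k/n)}{\log(n\log k)}\Bigr\}.$$
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to consider a sequence of pairs $(n,k)$ with $k\to\infty$ along which $\log n/\log k$ has a limit.

If the limit is 0, we use the one-variable case of the theorem of \cite{pippenger}: if $n=k^{o(1)}$ and $H=n\log(k+1)\to\infty$, then $A(n,k)=\log k+(1+o(1))H/\log H$. This is the stated formula, since $\log(k/n)\sim\log k$ and the second argument of the maximum tends to infinity.

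If the limit is positive, then $b=O(\log n)$. Thus $b<\lambda^2$ eventually, $\lambda\sim\log(n\log k)$, and $\log k=o(n)$. The formula follows from Theorem~\ref{main-th} and $A(n,k)\ge C^{\pm}(n,k)$.
\end{proof}

\begin{example}
\label{fraction-ex}
Suppose we can afford one and a half additions per multiplication. Table lookup meets that budget only when $n$ is at least of order $k^{1/2}$. By Theorem~\ref{threshold-th}, a length of $16b^2k^{2/5}$ is enough, and no length below $k^{2/5}/(135b)$ is enough. More generally, if $k=\lfloor n^\theta\rfloor$ for a fixed real $\theta>1$, then all three cost functions are $(\max\{1,\theta-1\}+o(1))n$. In this range, neither shifts nor subtraction affect the leading term.
\end{example}

\begin{example}
\label{single-ex}
At the other extreme, take $n=1$ and $k=2^b$. Theorem~\ref{main-th} says that the hardest $b$-bit constant takes
$$\Bigl(1+O\Bigl(\frac{\log\log b}{\log b}\Bigr)\Bigr)\frac{b}{2\log b}$$
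additions, whether or not subtraction is allowed. To first order, that is half the cost of Brauer's method with free shifts.
\end{example}

Our lower bounds concern programs that multiply one vector by one scalar. They do not apply to matrix-multiplication algorithms that share work among different scalars or different outer products.

\section{Attribution}

The cost function $C$ and the use of sorting to dispose of leading bits are taken from Cussen and Ullman \cite{cu}. Table lookup goes back to Brauer \cite{brauer}. Choosing one number that matches each of several numbers on its own block of digits, after grouping nearby numbers into batches, is an idea of Alon, Bukh, and Sudakov \cite[Theorems 1.4 and 2.1]{abs}. Section~\ref{algo-sect} adds the cyclic rewriting of that number, which is what yields every fractional rate.

Greedy decomposition in two bases is due to Dimitrov, Jullien, and Miller \cite{djm}, and it was applied to constant multiplication in \cite{diz}. Section~\ref{long-sect} adds the choice of the base $2^s+1$, matched to the size of a table. Counting labeled circuits and dividing by $\ell!$ is a standard method in circuit complexity; Rule 4 combines it with reduction modulo $2^{2b}+1$ in order to allow unbounded shifts. The case $n=k^{o(1)}$ of Theorem~\ref{chain-th} is Pippenger's, and it is the only outside result that our proofs use.

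\end{document}
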